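# Convexity of the Mean-Variance Frontier up to One Jump, for Constraints That Allow Free Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonconvex dynamic mean-variance (MV) problems, the embedding technique can return spurious points. We bound this effect under one structural assumption: the investor may switch between admissible strategies at no cost. In a frictionless market this holds for arbitrary wealth-independent constraints on holdings, such as integer lots or cardinality limits. Every embedded point then lies within $\delta^2/4$, in variance, of the boundary of the convexified achievable set. Here $\delta$ is the worst-case $L^2$ norm of the largest jump in the difference of two admissible wealth processes. The constant is sharp, and errors do not add up over trading dates. A second sharp bound holds for constraints on proportions, provided that there are no cash flows, a riskless strategy is admissible, and the target is at least the riskless wealth.

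With continuous prices and continuous trading, both bounds vanish. The efficient frontier of the closed achievable set is then convex in the variance-mean plane. One embedded solve decides whether its parameter lies in the efficient range, and discrete sampling recovers every scalarization optimal point. An asset-liability example shows that the switching assumption cannot be dropped.

**Keywords:** mean-variance, embedding, spurious points, nonconvex constraints, hidden convexity, coupling

**AMS Classification:** 91G10, 93E20, 90C26, 91G60

## 1 Introduction

This paper asks how far from convex a dynamic MV frontier can be when the portfolio constraints are not convex.

### 1.1 Motivation

Many practical constraints are nonconvex. Contracts trade in whole lots, positions have minimum sizes, and mandates limit the number of assets held. In a single period, such constraints produce frontiers with dents and holes [2].

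One would expect the same behaviour in a dynamic model, since fast trading does not convexify the constraint. Alternating rapidly between zero shares and one share reproduces the drift of half a share, but twice its quadratic variation. We show that, for continuous prices, the frontier is convex nevertheless. In general it differs from the frontier of the convexified constraint.

### 1.2 Background

#### 1.2.1 Embedding approach

Let $\mathcal E$ and $\mathcal V$ be the mean and variance of terminal wealth $W_T$. The embedding technique [8, 17] replaces the objective $\mu\mathcal V-\mathcal E$ by $E[(W_T-\gamma/2)^2]$, to which dynamic programming applies. Every solution of the first problem solves the second for some $\gamma$. The second may also have other solutions, called spurious.

Tse, Forsyth and Li [15] remove spurious points by a convex hull computation. Dang, Forsyth and Li [4] prove that, when $\gamma$ is sampled on finer and finer grids, the limit points of this procedure are optimal for each fixed $\mu$. They note two remaining difficulties. A computed point cannot be validated without inspecting the whole embedded set [4, Remark 2.4]. Also, some optimal points may never be approached [4, Remark 3.4]. Neither paper bounds how far a spurious point lies from the hull, and both set aside the Pareto points which no scalarization reaches.

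#### 1.2.2 Alternative approaches

For convex constraints, the frontier is convex because strategies can be averaged [9, 10]. For cones, convex or not, it is determined by scaling [3, Lemma 2.1]. Miller and Yang [12] study the outer parameter search for variance and related risk measures, and prove that it is convex when the control set and the objective are convex. Integer constraints are studied in [5], mainly for pricing and hedging. In general Markov decision processes the achievable set is nonconvex [11], and alternating methods find local optima unless further conditions hold [16].

Two earlier ideas are close to ours. The Shapley-Folkman theorem bounds the nonconvexity of a sum of sets independently of the number of summands [1, 14]. That bound grows with the dimension, which here is the dimension of the space of terminal wealths. Hobson [7] proves convexity of option prices in diffusion models by exchanging paths when they cross. Our construction also exchanges paths, but it applies to controlled processes in a common market and allows them to jump over each other.

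Henderson and Hobson [6] show that the irreversible sale of an indivisible asset can make gambling attractive to a risk-averse agent. Our assumption excludes such irreversible decisions.

### 1.3 Contributions of this paper

We assume costless switching (Assumption 2.1). For constraints on proportions we also assume that a riskless strategy is admissible, and we consider targets $\gamma/2$ at or above its terminal wealth. The main results are the following.

- We bound the distance from every embedded point to the convexified frontier in terms of a single jump (Theorem 3.1). The horizon, the number of trading dates and the number of assets enter only through the size of that jump. Both forms of the bound are attained. No Markov property, ellipticity or existence of optimal controls is needed.
- When there are no jumps, the frontier is convex, and all Pareto points except possibly two are scalarization optimal (Theorem 3.2). Sampling then converges to the whole scalarization optimal set, with explicit error bounds (Corollary 3.1). This removes both difficulties noted in [4] for this class of problems.
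- The construction extends to convex losses of at most quadratic growth (Theorem 5.1).

To our knowledge, these results are new for constraint sets which are neither convex nor conic. They do not cover the combination of fixed withdrawals and a leverage cap used in the numerical example of [4]. Section 4.4 shows that they can fail for such constraints.

Section 2 gives the notation and assumptions, and Section 3 proves the main results. Section 4 contains examples, Section 5 treats other criteria, and Section 6 concludes.

## 2 Embedded points and the switching assumption

We work on a filtered probability space satisfying the usual conditions. A strategy is identified with its wealth process. The admissible set $\mathcal A$ is a nonempty set of adapted càdlàg processes $W$ on $[0,T]$, with a common constant initial value $w_0$ and with $W_T\in L^2$. Discrete-time models are included by taking the processes and the filtration to be constant between trading dates.

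### 2.1 The MV sets and their convexification

We follow the notation of [4]. Let
$$\mathcal Y=\{(Var[W_T],E[W_T]):W\in\mathcal A\},$$
and let $\overline{\mathcal Y}$ be its closure. A *Pareto point* is a point of $\overline{\mathcal Y}$ which no other point of $\overline{\mathcal Y}$ dominates.

For $\mu>0$, let $\mathcal Y_{P(\mu)}$ be the set of minimizers of $\mu\mathcal V-\mathcal E$ over $\overline{\mathcal Y}$. The *scalarization optimal set* is $\mathcal Y_P=\bigcup_{\mu>0}\mathcal Y_{P(\mu)}$. The embedded problem has value
$$v(\gamma)=\min_{(\mathcal V,\mathcal E)\in\overline{\mathcal Y}}\ \mathcal V+(\mathcal E-\gamma/2)^2=\inf_{W\in\mathcal A}E[(W_T-\gamma/2)^2].$$
Its set of minimizers $\mathcal Y_{Q(\gamma)}$ is nonempty, since $\mathcal V\ge0$. A point of $\mathcal Y_{Q(\gamma)}$ is *spurious* if it is not in $\mathcal Y_P$.

The *convex minorant* of a nonempty set $\mathcal X\subset\mathbb R\times[0,\infty)$ is the largest lower semicontinuous convex function $\phi:\mathbb R\to[0,\infty]$ with $\phi(m)\le r$ for all $(m,r)\in\mathcal X$.

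**Definition 2.1 (Convexified problem).** Let $\Phi$ be the convex minorant of $\{(\mathcal E,\mathcal V):(\mathcal V,\mathcal E)\in\mathcal Y\}$, and put
$$v_c(\gamma)=\min_m\ \Phi(m)+(m-\gamma/2)^2 .$$
Denote the unique minimizer by $\mathcal E_c(\gamma)$, and put $\beta(\gamma)=\gamma-2\mathcal E_c(\gamma)$.

Clearly $v_c\le v$. By standard convex analysis [13],
$$m=\mathcal E_c(\gamma)\iff\gamma-2m\in\partial\Phi(m).\tag{2.1}$$
Since $\partial\Phi$ is monotone and $\beta+2\mathcal E_c=\gamma$, both $\beta$ and $2\mathcal E_c$ are nondecreasing and 1-Lipschitz.

**Lemma 2.1.** *Let $F(m,r)$ be continuous, and nondecreasing in $r\geq 0$. If $F\ge c$ on every segment joining two points of $\mathcal X$, then $F\ge c$ on the epigraph of the convex minorant of $\mathcal X$.*

*Proof.* The epigraph is the closure of $\operatorname{conv}\mathcal X+\{0\}\times[0,\infty)$. Each point of $\operatorname{conv}\mathcal X$ belongs to a triangle with vertices in $\mathcal X$, and so lies on or above one of its edges. □

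### 2.2 Switching

We treat two cases together.

- **(A)** The additive case, with $\ell(w)=w$.
- **(M)** The multiplicative case, with $\ell(w)=\log w$. Here all wealth processes and their left limits are strictly positive.

**Assumption 2.1 (Free switching).** *Let $X,Z\in\mathcal A$, let $0=\tau_0\le\dots\le\tau_{n+1}=T$ be stopping times, and let $\xi_k\in\{0,1\}$ be $\mathcal F_{\tau_k}$-measurable. Let $W$ start at $w_0$. On $(\tau_k,\tau_{k+1}]$, let $\ell(W)$ have the increments of $\ell(X)$ if $\xi_k=0$, and those of $\ell(Z)$ if $\xi_k=1$. Then $W\in\mathcal A$ whenever $W_T\in L^2$.*

**Remark 2.1 (Models covered).** Let $K_t(\omega)\subset\mathbb R^d$ be arbitrary sets which do not depend on the strategy.

Case (A) contains the models $W_t=w_0+\int_0^t\theta\cdot dS-L_t$ with holdings $\theta_t\in K_t$. Here $S$ is any semimartingale price process and $L$ is any exogenous cumulative liability. Both are measured in units of the bond maturing at $T$, in which the remaining wealth is held.

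Case (M) contains the models $dW_t/W_{t-}=r\,dt+\pi_t\cdot dR_t$, with excess returns $R$ and proportions $\pi_t\in K_t$.

In both cases the switched strategy always uses a position of $X$ or of $Z$, so it satisfies the constraint.

For $X,Z\in\mathcal A$, let
$$J=J(X,Z)=\sup_{0<t\le T}\big|\Delta(\ell(Z)-\ell(X))_t\big|.$$
Jumps common to both strategies, such as withdrawals in case (A), do not contribute. Define
$$\delta^2=\sup_{X,Z\in\mathcal A}E[J^2]\quad\text{in (A)},\qquad \kappa=\sup_{X,Z\in\mathcal A}\frac{E[\cosh^2(J/2)X_T^2]}{E[X_T^2]}\quad\text{in (M)}.$$
With continuous prices and continuous trading, $\delta=0$ and $\kappa=1$, even if the sets $K_t$ are unbounded.

**Assumption 2.2.** *In case (A), $\delta<\infty$. In case (M), $\kappa<\infty$, and some admissible strategy has a constant terminal wealth $\mathcal E_{rf}$.*

The range $I$ of embedding parameters and the error $\varepsilon$ are
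$$\begin{aligned}&\text{(A)}&&I=\mathbb R,&&\varepsilon(\gamma)=\delta^2/4,\\ &\text{(M)}&&I=[2\mathcal E_{rf},\infty),&&\varepsilon(\gamma)=(1-1/\kappa)\,\gamma^2/4 .\end{aligned}\tag{2.2}$$

## 3 Convexity of the frontier up to one jump

In case (A), a coin toss between two strategies does not give the chord between their MV points. It adds the variance $\lambda(1-\lambda)(\mathcal E_1-\mathcal E_0)^2$, where $\lambda$ is the bias of the coin. We construct a better lottery, in which the investor switches between the strategies as the market evolves. The lottery is used only in the proofs, and $\mathcal A$ need not contain randomized strategies.

### 3.1 Preliminaries

#### 3.1.1 A switching rule along one path

Fix $\lambda\in(0,1)$ and real sequences $(x_k)$, $(z_k)$ with $x_0\le z_0$. In case (M) the sequences are positive. Put
$$d_k=\ell(z_k)-\ell(x_k),\qquad J_0=0,\qquad J_k=\max_{j<k}|d_{j+1}-d_j| .$$
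The only randomness in this subsection comes from auxiliary coin tosses. We write $\mathsf E$ for expectation over these.

Given labels $\xi_k\in\{0,1\}$, define $Y_0=(1-\lambda)x_0+\lambda z_0$ and
$$\ell(Y_{k+1})-\ell(Y_k)=\begin{cases}\ell(x_{k+1})-\ell(x_k),&\xi_k=0,\\ \ell(z_{k+1})-\ell(z_k),&\xi_k=1.\end{cases}\tag{3.1}$$
Each $Y_k$ takes finitely many values. We ignore values of probability zero.

At date $k$, we call a label $\xi$ *balanced*, and define its *defect* $e(\xi)$, as follows.

| Case | $\xi$ is balanced if | Defect $e(\xi)$ |
|---|---|---|
| (A) | $\mathsf E[\xi]=\lambda$ | $\lambda z_k-\mathsf E[Y_k\xi]$ |
| (M) | $\mathsf E[Y_k\xi]=\lambda z_k$ | $\mathsf E[\xi]-\lambda$ |

The *weight* of an event $B$ is $\mathsf E[1_B]$ in (A) and $\mathsf E[Y_k1_B]$ in (M). Thus balance prescribes the weight of $\{\xi=1\}$.

A label is *sorted* if every value of $Y_k$ on $\{\xi=0\}$ is at most every value on $\{\xi=1\}$. To obtain the sorted balanced label, assign label 1 from the top value downwards until the prescribed weight is reached. The last value used is split by a coin toss.

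---

**Algorithm 3.1** Choice of the labels.

1. Choose a balanced $\xi_0$ by a coin toss.
2. At date $k+1$, if $e(\xi_k)=0$, set $\xi_{k+1}=\xi_k$.
3. Otherwise let $\xi'$ be the sorted balanced label at date $k+1$. If $e(\xi')\ge0$, set $\xi_{k+1}=\xi'$.
4. If $e(\xi')<0$, toss an independent coin. Set $\xi_{k+1}=\xi'$ with probability $e(\xi_k)/(e(\xi_k)-e(\xi'))$, and $\xi_{k+1}=\xi_k$ otherwise.

---

**Remark 3.1 (Intuition).** Take case (A), $\lambda=1/2$ and continuous paths. Two copies of the investor start halfway between $x$ and $z$. One moves parallel to $x$ and the other parallel to $z$. Both stay between $x$ and $z$ until the gap $z-x$ has halved. At that moment each copy sits on the path it was not following, and they exchange strategies. With jumps this moment can be missed, and sorting prevents the resulting errors from accumulating.

**Lemma 3.1.** *Algorithm 3.1 is well defined. The label $\xi_k$ is a Borel function of $(x_j,z_j,u_j)_{j\le k}$, where the $u_j$ are independent uniform variables. Both labels have positive probability. With $\bar y_i=\mathsf E[Y_k\mid\xi_k=i]$, the following hold at every date $k$.*

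*(a) $\mathsf E[Y_k]=(1-\lambda)x_k+\lambda z_k$.*

*(b) $\bar y_0$ and $\bar y_1$ lie between $x_k$ and $z_k$.*

*(c) On each event $\{\xi_k=i\}$, the values of $\ell(Y_k)$ lie in an interval of length $J_k$.*

*(d) $0\le\ell(\bar y_0)-\ell(x_k)\le d_0$ and $0\le\ell(z_k)-\ell(\bar y_1)\le d_0$.*

*Proof.* Let $G_i$ be the set of values of $\ell(Y_k)$ on $\{\xi_k=i\}$. We prove by induction that (a) and (c) hold, together with the following two statements:

- (I) $\xi_k$ is balanced, $e(\xi_k)\ge0$, and $\xi_k$ is sorted if $e(\xi_k)>0$.
- (II) $\max G_0\le\ell(x_k)+d_0$ and $\min G_1\ge\ell(z_k)-d_0$.

By (a), the prescribed weight lies strictly between zero and the total weight. Hence the sorted balanced label exists, and any balanced label takes both values. At $k=0$ all the claims hold because $Y_0$ is a constant in $[x_0,z_0]$.

Now move from date $k$ to date $k+1$, keeping the old label $\xi_k$. In case (A), $\mathsf E[Y\xi_k]$ increases by $\lambda(z_{k+1}-z_k)$, and $\mathsf E[Y(1-\xi_k)]$ increases by $(1-\lambda)(x_{k+1}-x_k)$. In case (M), these two expectations change from $\lambda z_k$ and $(1-\lambda)x_k$ to $\lambda z_{k+1}$ and $(1-\lambda)x_{k+1}$. So (a), balance and the defect are preserved. By (3.1), each $G_i$ is translated together with its reference path, so (c) and (II) are preserved too. This settles the case $e(\xi_k)=0$.

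Suppose that $e(\xi_k)>0$. Let $G_0,G_1$ now denote the translated sets, and put $g_0=\max G_0$ and $g_1=\min G_1$. The label was sorted before the move, so
$$g_0-g_1\le|d_{k+1}-d_k|\le J_{k+1}.$$
Together with (c), this gives
$$G_0\cup G_1\subset[g_0-J_{k+1},\ g_1+J_{k+1}].\tag{3.2}$$

The values at or above $g_1$ carry at least the weight prescribed for label 1, because the old label is balanced. Therefore the sorted label $\xi'$ equals 1 only at values at or above $g_1$. In the same way, $\xi'$ equals 0 only at values at or below $g_0$.

The old label has these two properties as well, and hence so does any mixture of the two labels. By (3.2), the values with $\xi_{k+1}=1$ lie in $[g_1,g_1+J_{k+1}]$, and those with $\xi_{k+1}=0$ lie in $[g_0-J_{k+1},g_0]$. This proves (c) and (II).

Balance and defect are affine under mixing. Step 3 gives a sorted balanced label with nonnegative defect, and Step 4 gives a balanced label with zero defect. This proves (I) and completes the induction.

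Writing $e=e(\xi_k)$, we obtain from (a) and balance
$$\text{(A)}\quad\bar y_0=x_k+\frac e{1-\lambda},\quad\bar y_1=z_k-\frac e\lambda;\qquad\text{(M)}\quad\bar y_0=\frac{(1-\lambda)x_k}{1-\lambda-e},\quad\bar y_1=\frac{\lambda z_k}{\lambda+e}.$$
If $e=0$, then $\bar y_0=x_k$ and $\bar y_1=z_k$. If $e>0$, the label is sorted, so $x_k<\bar y_0\le\bar y_1<z_k$. This proves (b) and the lower bounds in (d). The upper bounds follow from (II).

Finally, there are finitely many label histories at each date. The conditional probability of label 1 after each history is obtained from $(x_j,z_j)_{j\le k}$ by finitely many arithmetic operations and comparisons. Set $\xi_k=1$ when $u_k$ is below this probability. □

If a random variable takes values in $[a,b]$ and has mean $m$, its second moment is at most $(a+b)m-ab$. This is at most $m^2+(b-a)^2/4$. If $a>0$, it is also at most $m^2(a+b)^2/(4ab)$. These are the classical inequalities of Popoviciu and Kantorovich.

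Put $\bar Y_k=\mathsf E[Y_k\mid\xi_k]$. By (a) and (b), every convex $f$ satisfies
$$\mathsf E f(\bar Y_k)\le(1-\lambda)f(x_k)+\lambda f(z_k).\tag{3.3}$$
Applying the two inequalities conditionally on $\xi_k$, and using (c) and (3.3), gives
$$\mathsf E[Y_k^2]\le\begin{cases}(1-\lambda)x_k^2+\lambda z_k^2+J_k^2/4&\text{in (A)},\\[2pt] \cosh^2(J_k/2)\,\big((1-\lambda)x_k^2+\lambda z_k^2\big)&\text{in (M)}.\end{cases}\tag{3.4}$$

#### 3.1.2 Passage to admissible strategies

For $W\in\mathcal A$, let $W^y$ be the same strategy started from wealth $y$. Thus $W^y=W+y-w_0$ in (A), and $W^y=yW/w_0$ with $y>0$ in (M). For a Borel function $f$ with $|f(w)|\le C(1+w^2)$, put
$$U_f(y)=\inf_{W\in\mathcal A}E[f(W^y_T)].$$

**Lemma 3.2.** *Suppose Assumption 2.1 holds, with $\delta<\infty$ in (A) or $\kappa<\infty$ in (M). Let $X,Z\in\mathcal A$, $\lambda\in(0,1)$, $y=(1-\lambda)x+\lambda z$ and $\eta>0$. Then there are a random variable $Y$ and a label $\xi$, depending on $\omega$ and on the coin tosses, with the following properties.*

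*(i) For almost every $\omega$, statements (a)–(c), (3.3) and (3.4) hold with $(Y,\xi,X^x_T,Z^z_T,J+\eta)$ in place of $(Y_k,\xi_k,x_k,z_k,J_k)$.*

*(ii) $U_f(y)\le E\,\mathsf E f(Y)$ for every $f$ as above.*

*Proof.* By symmetry we may assume $x\le z$. Put $D=\ell(Z)-\ell(X)$, $\tau_0=0$ and
$$\tau_{k+1}=\inf\{t>\tau_k:|D_t-D_{\tau_k}|>\eta\}\wedge T .$$
Then $|D_{\tau_{k+1}}-D_{\tau_k}|\le J+\eta$. Since $D$ is càdlàg, $N=\min\{k:\tau_k=T\}$ is finite. Apply Lemma 3.1 on each path, with $x_k=X^x_{\tau_k}$ and $z_k=Z^z_{\tau_k}$. Then $Y=Y_N$ and $\xi=\xi_N$ satisfy (i).

For (ii), use the labels $\xi_0,\dots,\xi_n$ and keep $\xi_n$ until time $T$. Call the resulting terminal wealth $Y^{(n)}$, so that $Y^{(n)}=Y$ for $n\ge N$. After $\tau_n$, the difference in (A), or the ratio in (M), between the wealth and the path it follows is constant. Hence (c) and (d) at date $n$, with the Kantorovich inequality in (M), give $\mathsf E[(Y^{(n)})^2]\le H$, where
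$$H=\begin{cases}(|X^x_T|+|Z^z_T|+d_0+J+\eta)^2&\text{in (A)},\\ e^{2d_0+\eta}\cosh^2(J/2)\big((X^x_T)^2+(Z^z_T)^2\big)&\text{in (M)}.\end{cases}$$
The variable $H$ is integrable and does not depend on $n$.

For fixed $(u_j)$, each $\xi_k$ is $\mathcal F_{\tau_k}$-measurable. By Fubini's theorem, $Y^{(n)}$ is square integrable for almost every $(u_j)$. For such $(u_j)$, Assumption 2.1 gives $Y^{(n)}=W^y_T$ for some $W\in\mathcal A$, so $U_f(y)\le Ef(Y^{(n)})$. Integrate over $(u_j)$ and let $n\to\infty$. Since $|\mathsf Ef(Y^{(n)})|\le C(1+H)$, dominated convergence gives (ii). □

### 3.2 Distance of embedded points from the convexified frontier

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $I$ and $\varepsilon$ be given by (2.2). For every $\gamma\in I$,*
$$v_c(\gamma)\le v(\gamma)\le v_c(\gamma)+\varepsilon(\gamma).\tag{3.5}$$
*Every $(\mathcal V,\mathcal E)\in\mathcal Y_{Q(\gamma)}$ satisfies*
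$$\big(\mathcal V-\Phi(\mathcal E)\big)+\big(\mathcal E-\mathcal E_c(\gamma)\big)^2\le\varepsilon(\gamma),\tag{3.6}$$
*where both terms on the left are nonnegative. If $\beta(\gamma)>0$ and $\mu=1/\beta(\gamma)$, then $\mu\mathcal V-\mathcal E$ is within $\mu\varepsilon(\gamma)$ of its infimum over $\mathcal Y$.*

*Proof.* Let $X,Z\in\mathcal A$ have MV points $(\mathcal V_0,\mathcal E_0)$ and $(\mathcal V_1,\mathcal E_1)$.

*Step 1: (3.5) in case (A).* For $\lambda\in(0,1)$, put $m=(1-\lambda)\mathcal E_0+\lambda\mathcal E_1$ and $r=(1-\lambda)\mathcal V_0+\lambda\mathcal V_1$. Apply Lemma 3.2 with $x=w_0-\mathcal E_0$ and $z=w_0-\mathcal E_1$. Then $X^x_T$ and $Z^z_T$ are centred, and $W^y_T=W_T-m$. By (a) and (3.4),
$$E\,\mathsf E[Y]=0,\qquad E\,\mathsf E[Y^2]\le r+E[(J+\eta)^2]/4 .$$
Take $f(w)=(w+m-\gamma/2)^2$, so that $U_f(y)=v(\gamma)$. Letting $\eta\to0$ gives
$$v(\gamma)\le r+(m-\gamma/2)^2+\delta^2/4 .$$
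By Lemma 2.1, this holds on the epigraph of $\Phi$. Choosing $m=\mathcal E_c(\gamma)$ and $r=\Phi(m)$ gives (3.5).

*Step 2: a chord inequality in case (M).* Put $r_i=(\mathcal V_i+\mathcal E_i^2)^{1/2}$. For $p\in(0,1)$, let $m=(1-p)\mathcal E_0+p\mathcal E_1$ and $r=(1-p)r_0+pr_1$. Apply Lemma 3.2 with
$$\lambda=pr_1/r,\qquad x=w_0r/r_0,\qquad z=w_0r/r_1 .$$
Then $y=w_0$, and both $X^x_T$ and $Z^z_T$ have second moment $r^2$. By (a) and (3.4), $E\,\mathsf E[Y]=m$ and $E\,\mathsf E[Y^2]\le e^\eta\kappa r^2$. Hence
$$v(\gamma)\le\kappa r^2-\gamma m+\gamma^2/4 .\tag{3.7}$$
Let $\rho$ be the convex minorant of $\{(\mathcal E,(\mathcal V+\mathcal E^2)^{1/2}):(\mathcal V,\mathcal E)\in\mathcal Y\}$. By Lemma 2.1, (3.7) holds on the epigraph of $\rho$.

*Step 3: (3.5) in case (M).* The function $g(m)=\rho(m)-m$ is convex and nonnegative, and it vanishes at $\mathcal E_{rf}>0$. It is therefore nondecreasing on $[\mathcal E_{rf},\infty)$. On that half-line, $\rho^2-m^2=g\,(g+2m)$ is a product of nonnegative nondecreasing convex functions. Extended by zero to the left, it is a lower semicontinuous convex function whose value at $\mathcal E$ is at most $\mathcal V$ for all $(\mathcal V,\mathcal E)\in\mathcal Y$. Thus
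$$\rho(m)^2-m^2\le\Phi(m)\qquad\text{for }m\ge\mathcal E_{rf}.$$

Put $m^*=\mathcal E_c(\gamma)$, $r^*=\rho(m^*)$ and $g^*=r^*-m^*$. Since $m^*\ge\mathcal E_c(2\mathcal E_{rf})=\mathcal E_{rf}$, we obtain
$$v_c(\gamma)\ge(r^*)^2-\gamma m^*+\gamma^2/4=(r^*-\gamma/2)^2+\gamma g^* .\tag{3.8}$$
Let $s=\gamma/(2\kappa)$. There are three cases.

- If $s>r^*$, apply (3.7) at $(m^*,r^*)$. With (3.8), this gives $v-v_c\le(\kappa-1)s^2\le\varepsilon$.
- If $\mathcal E_{rf}\le s\le r^*$, the segment from $(\mathcal E_{rf},\mathcal E_{rf})$ to $(m^*,r^*)$ contains a point $(m,s)$ with $s-m\le g^*$. This point is in the epigraph of $\rho$. So (3.7) and (3.8) give
$$v\le\kappa s^2-\gamma s+\gamma^2/4+\gamma g^*=\varepsilon+\gamma g^*\le\varepsilon+v_c .$$
- If $s<\mathcal E_{rf}$, the riskless strategy gives $v\le(\gamma/2-\mathcal E_{rf})^2\le(\gamma/2-s)^2\le\varepsilon$.

*Step 4: the remaining claims.* For $(\mathcal V,\mathcal E)\in\mathcal Y_{Q(\gamma)}$, expanding the squares gives
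$$v-v_c=\big[\mathcal V-\Phi(\mathcal E_c)-\beta\,(\mathcal E-\mathcal E_c)\big]+(\mathcal E-\mathcal E_c)^2 .$$
Since $\beta\in\partial\Phi(\mathcal E_c)$, the bracket is at least $\mathcal V-\Phi(\mathcal E)\ge0$. This proves (3.6).

The bracket is also at most $\varepsilon$. If $\mu=1/\beta>0$, then $\mu\mathcal V-\mathcal E\le\mu\Phi(\mathcal E_c)-\mathcal E_c+\mu\varepsilon$. By the subgradient inequality, $\mu\Phi(\mathcal E_c)-\mathcal E_c$ is a lower bound for the scalarized objective on $\mathcal Y$. □

### 3.3 The continuous case and discrete sampling

Write $p(\gamma)=(\Phi(\mathcal E_c(\gamma)),\mathcal E_c(\gamma))$. Since $\beta$ is continuous and nondecreasing, $\{\beta>0\}=(\gamma_*,\infty)$ for some $\gamma_*\in[-\infty,\infty]$. In case (M) we have $\beta(2\mathcal E_{rf})=0$. So $(\gamma_*,\infty)\subset I$ in both cases.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold, and that $J(X,Z)=0$ for all $X,Z\in\mathcal A$. Then:*

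*(i) $\mathcal Y_{Q(\gamma)}=\{p(\gamma)\}$ for every $\gamma\in I$.*

*(ii) The least variance in $\overline{\mathcal Y}$ at mean $m$ equals $\Phi(m)$, for all $m$ in (A) and for $m\ge\mathcal E_{rf}$ in (M). In particular, it is convex in $m$ on these ranges.*

*(iii) $\mathcal Y_{P(\mu)}=\{p(\gamma):\beta(\gamma)=1/\mu\}$, and so $\mathcal Y_P=\{p(\gamma):\gamma>\gamma_*\}$. If there is a largest $m_0$ with $(0,m_0)\in\overline{\mathcal Y}$, then $\gamma_*=2m_0$.*

*(iv) Every Pareto point belongs to $\mathcal Y_P$, except possibly those of smallest and largest mean.*

*Proof.* Here $\varepsilon=0$, so (i) follows from (3.6).

(ii) We must show that $(\Phi(m),m)\in\overline{\mathcal Y}$ whenever $m$ is in the stated range and $\Phi(m)<\infty$. Such $m$ form an interval. At an interior point, choose $b\in\partial\Phi(m)$ and put $\gamma=2m+b$. In case (M), $b\ge0$ because $\Phi(\mathcal E_{rf})=0$, so $\gamma\in I$. By (2.1) and (i), $(\Phi(m),m)=p(\gamma)\in\overline{\mathcal Y}$.

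End points follow because a lower semicontinuous convex function of one variable is continuous on its domain. If the interval is a single point, use (i) directly.

(iii) The infimum of $\mu\mathcal V-\mathcal E$ over $\mathcal Y$ equals that of $\mu\Phi(m)-m$. Hence $\mathcal Y_{P(\mu)}$ consists of the points of $\overline{\mathcal Y}$ with $\mathcal V=\Phi(\mathcal E)$ and $1/\mu\in\partial\Phi(\mathcal E)$. Now use (2.1) and (i).

For the last claim, note that $\beta(2m_0)=0$. If $\beta(\gamma)=0$ for some $\gamma>2m_0$, then $\gamma/2$ minimizes $\Phi$. This gives $p(\gamma)=(0,\gamma/2)\in\overline{\mathcal Y}$, contrary to the choice of $m_0$.

(iv) In case (M), every Pareto point has mean at least $\mathcal E_{rf}$. So, by (ii), all Pareto points lie on the graph of $\Phi$ in both cases. Suppose that $(\Phi(m),m)$ is a Pareto point, and that there are Pareto points of smaller and of larger mean. Then $m$ is interior to the domain of $\Phi$, and $\Phi(m')<\Phi(m)$ for some $m'<m$. Hence $\Phi$ has a positive subgradient at $m$, and the point is in $\mathcal Y_P$. □

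**Remark 3.2 (A local test).** Under the hypotheses of Theorem 3.2, a point $(\mathcal V,\mathcal E)$ computed at $\gamma\in I$ has $\gamma>\gamma_*$ exactly when $\gamma>2\mathcal E$. It is then optimal for $\mu=1/(\gamma-2\mathcal E)$. No other sample is needed to check this. Since $\gamma-2\mathcal E$ is continuous and nondecreasing in $\gamma$, any attainable value of $\mu$ can be located by bisection.

**Corollary 3.1 (Discrete sampling).** *Suppose Assumptions 2.1 and 2.2 hold. Let $\gamma<\gamma'$ belong to $I$, put $h=\gamma'-\gamma$, and let $(\mathcal V,\mathcal E)$ and $(\mathcal V',\mathcal E')$ be corresponding embedded points. Then*
$$|\mathcal E'-\mathcal E|\le h/2+\sqrt{\varepsilon(\gamma)}+\sqrt{\varepsilon(\gamma')}.$$
*If also $J=0$ for all pairs of strategies, the following hold.*

*(i) On $[\mathcal E,\mathcal E']$, the chord between the two points exceeds the least variance $\Phi$ by at most $h^2/32$.*

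*(ii) Let $\Gamma_k\subset I$ be finite sets with $\operatorname{dist}(\gamma,\Gamma_k)\to0$ for every $\gamma\in I$. Then every point of $\mathcal Y_P$ is a limit of points which are scalarization optimal within the samples $\{p(\gamma):\gamma\in\Gamma_k\}$.*

*Proof.* The first bound follows from (3.6), since $\mathcal E_c$ is $\frac12$-Lipschitz.

For (i), put $a=\mathcal E'-\mathcal E$ and $b=\beta(\gamma')-\beta(\gamma)$. Then $a,b\ge0$ and $2a+b=h$. The function $\Phi$ lies above its supporting lines at the two ends, whose slopes differ by $b$. So the chord exceeds $\Phi$ by at most $ab/4\le h^2/32$.

For (ii), write the point as $p(\gamma)$ with $\gamma>\gamma_*$, and choose $\gamma_k\in\Gamma_k$ tending to $\gamma$. Then $p(\gamma_k)\to p(\gamma)$. For large $k$, $p(\gamma_k)$ is scalarization optimal in $\overline{\mathcal Y}$, and therefore also within the sample. □

**Remark 3.3 (Feedback controls).** The strategies constructed above depend on the path. Suppose that a subclass of $\mathcal A$, such as the feedback controls of a Markov model, has the same embedded values $v(\gamma)$. Its embedded points are then embedded points of $\mathcal A$, so (3.6) and Theorem 3.2(i) apply to them.

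## 4 Examples

### 4.1 Both bounds are attained

Take one period and $0<a<b$. The investor chooses exactly one of three funds. The first pays $a$, the second pays $b$, and the third pays $a$ or $b$ with equal probabilities.

This model belongs to case (A) with $\delta=b-a$. It also belongs to case (M), with $\kappa=(a+b)^2/(4ab)$ and $\mathcal E_{rf}=a$. At $\gamma=a+b$, both formulas in (2.2) give $\varepsilon=(b-a)^2/4$.

Here $\Phi=0$ on $[a,b]$, so $v_c(\gamma)=0$. All three funds are optimal for the embedded problem, with $v(\gamma)=\varepsilon$. The third fund is spurious, and the first term of (3.6) equals $\varepsilon$ for it. For the other two funds, the second term equals $\varepsilon$.

### 4.2 The constraint cannot be replaced by its convex hull

Let $dS=\frac14dt+dB$ on $[0,1]$, where $B$ is a Brownian motion, and let $\theta_t\in\{0,1\}$. Put $s=E\int_0^1\theta\,dt$, so that the mean gain is $s/4$.

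The integral $\int\theta\,dB$ has standard deviation $\sqrt s$. The drift term lies in $[0,\frac14]$, so its standard deviation is at most $\frac18$. Hence
$$\sqrt{\mathcal V}\ge\sqrt s-\tfrac18 .$$
At $s=\frac12$ this exceeds $0.58$. The forbidden strategy $\theta\equiv\frac12$ has the same mean and standard deviation $\frac12$. So the constraint strictly worsens the frontier.

The standard deviations at $s=0$ and $s=1$ are $0$ and $1$. Thus the least standard deviation is not convex in the mean, although the least variance is convex by Theorem 3.2. In particular, the closure of the set of terminal wealths in $L^2$ is not convex.

### 4.3 Discrete rebalancing

Suppose that holdings are chosen at dates $t_k$ from any set of diameter $R$. Then
$$\varepsilon\le\frac{R^2}4\,E\Big[\max_k|S_{t_{k+1}}-S_{t_k}|^2\Big].$$
Randomizing independently at each date would give a sum in place of the maximum, and for diffusive prices that sum does not vanish with the mesh.

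The bound above tends to zero for every continuous $S$ with $\sup_t|S_t|\in L^2$. For geometric Brownian motion on a uniform grid, the usual estimate for Gaussian maxima shows that it is $O(\Delta t\log(1/\Delta t))$.

### 4.4 An asset-liability example outside the switching assumption

In the example of [4], the investor makes fixed withdrawals, faces a leverage cap, and must stop trading on insolvency. Such constraints need not satisfy Assumption 2.1. The following stylized market shows that they can produce spurious points above the riskless target, even with continuous prices and continuous trading.

Let $w_0=4$ and $T=3$, with zero interest. The amount in the risky asset must lie in $[0,\max(W_t,0)]$. The investor withdraws 4 at time 1 and 3 at time 2. On $[0,1]$ the price is a continuous martingale which starts at 4 and ends in $\{1,6\}$. It then grows deterministically, by a factor of 3 on $[1,2]$ and by a factor of 10 on $[2,3]$. The riskless strategy ends at $-3$, which corresponds to $\gamma=-6$.

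Let $w$ be the wealth after the first withdrawal, and put $F=W_3+3$. Before time 1, wealth is a nonnegative local martingale, so $E[w]\le0$. If $w\le0$, then $F=w$. If $0\le w\le1$, then $F\le3w$. Moreover,
$$(4-w)^2-(12-12w)=(w+2)^2,\qquad(4-3w)^2-(12-12w)=(3w-2)^2 .$$
It follows that $(F-4)^2\ge12-12w$ for all $w$, the case $w\ge1$ being trivial. Since $F-4=W_3-1$, we obtain $v(2)\ge12$.

Now hold one share until the price leaves a given open interval, and then hold cash until time 1. Afterwards, invest fully whenever solvent. Three choices of the interval give the following results.

| Interval | Values of $F$ | Probabilities | $E[F]$ | $Var[F]$ |
|---|---|---|---|---|
| $(5/2,\ 9/2)$ | $-3/2,\ 3/2$ | $1/4,\ 3/4$ | $3/4$ | $27/16$ |
| $(2,\ 14/3)$ | $-2,\ 2$ | $1/4,\ 3/4$ | $1$ | $3$ |
| $(1,\ 76/15)$ | $-3,\ 5$ | $16/61,\ 45/61$ | $177/61$ | $46080/3721$ |

The second strategy has $E[(F-4)^2]=12$, so its MV point lies in $\mathcal Y_{Q(2)}$. Along the chord joining the other two points, variance grows with the mean at a rate below 5. At $E[F]=1$, the chord therefore has variance below $27/16+5/4<3$.

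Hence the second point is optimal for no $\mu$. It is spurious, although it passes the test $\gamma>2\mathcal E$ of Remark 3.2. For constraints of this type, the post-processing of [4, 15] is still needed.

## 5 Application to other convex criteria

Lemma 3.2 is not specific to the quadratic loss.

**Theorem 5.1.** *Suppose Assumption 2.1 holds. Let $f:\mathbb R\to\mathbb R$ be convex, with $|f(w)|\le C(1+w^2)$. For initial wealths $x,z$ and $\lambda\in(0,1)$,*
$$U_f((1-\lambda)x+\lambda z)\le(1-\lambda)U_f(x)+\lambda U_f(z)+\varepsilon_f$$
*in each of the following situations.*

*(i) Case (A), $\delta<\infty$, $f'$ is $L$-Lipschitz, and $\varepsilon_f=L\delta^2/8$.*

*(ii) Case (A), $\delta<\infty$, $f$ is $L$-Lipschitz, and $\varepsilon_f=L\delta/2$.*

*(iii) Case (A) or (M), $J=0$ for all pairs of strategies, and $\varepsilon_f=0$.*

*Proof.* Fix $X,Z\in\mathcal A$. Take $Y$ and $\xi$ from Lemma 3.2, and put $\bar Y=\mathsf E[Y\mid\xi]$. By that lemma and (3.3),
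$$U_f(y)\le(1-\lambda)Ef(X^x_T)+\lambda Ef(Z^z_T)+E\,\mathsf E[f(Y)-f(\bar Y)].$$

In case (A), $Y-\bar Y$ has conditional mean zero and conditional variance at most $(J+\eta)^2/4$. So the last term is at most $L\,E[(J+\eta)^2]/8$ in (i), by Taylor's formula. In (ii) it is at most $L\,E[J+\eta]/2$.

In (iii), property (c) gives $|Y-\bar Y|\le2\eta(1+|\bar Y|)$ for $\eta\le1/2$. The slopes of a convex function of quadratic growth grow at most linearly. Hence $|f(Y)-f(\bar Y)|\le C'\eta(1+\bar Y^2)$, and $\bar Y^2$ is bounded by $(X^x_T)^2+(Z^z_T)^2$.

Let $\eta\to0$ and take the infimum over $X$ and $Z$. □

For example, consider the mean-CVaR problem in case (A), with tail probability $q$ and risk weight $c>0$. Its outer objective is
$$\alpha\mapsto\inf_{W\in\mathcal A}E\Big[-W_T+c\Big(-\alpha+\frac{(\alpha-W_T)^+}{q}\Big)\Big]=-(1+c)\alpha+U_f(w_0-\alpha),$$
where $f(w)=-w+c\max(-w,0)/q$. By Theorem 5.1(iii), this function is convex when prices and trading are continuous. For these models, the conclusion of [12, Theorem 2] therefore holds without convexity of the control set.

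## 6 Conclusion

Under costless switching, and with a riskless strategy in the multiplicative case, the distance from an embedded point to the convexified frontier is controlled by a single jump. The bounds hold on the parameter range (2.2) and are sharp. With continuous prices and continuous trading they vanish, whatever the shape of the constraint sets. The embedding parameter then traces the scalarization optimal set continuously, and the convex hull step can be replaced by the test $\gamma>2\mathcal E$.

These results concern the closure of the achievable set, and do not assert that optimal strategies exist. Transaction costs, price impact and general wealth-dependent constraints fall outside Assumption 2.1. Section 4.4 shows that the last of these can destroy convexity.
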